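# Optimal Accuracy of Encoder-Only Blind Grasping with Three-Joint Fingers

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind grasping, a robotic hand moves an object that it cannot see. Because the fingertips roll, the current joint angles do not determine the object pose. Here, the best accuracy attainable for the true object displacement with joint encoders alone is determined up to constants. The setting is a rigid hand with three-joint fingers, spherical tips and exact encoders. It firmly holds an unknown convex object under unknown bounded disturbances, and the grasp remains nonsingular and force-closed along the reference path. For small speed $v$ and large torque limit $U$, a controller is proposed that prevents slip and has error $O(v^2/U)$. For three, four or five fingers, under a genericity condition, no controller improves on this order. For six or more fingers, under a rank condition, the error can be made arbitrarily small at fixed $v$ and $U$.

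## 1. Introduction

In-hand manipulation requires the fingertips to roll on the object. The resulting object motion depends on the contact locations, which move at rates set by the shape of the object. A hand without vision or touch measures neither. Blind grasping controllers therefore usually regulate a *virtual frame* computed from the fingertip positions, although the task concerns the object itself.

This raises a basic question. If only the joints are sensed, how accurately can an unknown object be moved? An answer requires both a controller and a limit that applies to every controller.

### Related Work

The kinematics and model-based control of rolling grasps are classical [2, 3, 4]. Virtual frames were developed to remove the need for object measurements [5, 6]. The starting point here is the work of Shaw-Cortez, Oetomo, Manzie and Choong [1], who analyze PID control of the virtual frame under model uncertainty. They assume that no slip occurs, note that the virtual frame deviates from the object, and turn to vision to remove the deviation. Later work prevents slip using tactile sensing [7] or a model of the grasp [8]. Recent model-based control of the true pose uses vision and touch [9]. Learned policies reorient objects from joint positions and torques [10], and the value of touch has been studied experimentally [11]. These studies do not give worst-case bounds.

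The closest work on sensing is that of Haidacher and Hirzinger [12, 13], who identify contact points from the velocity constraints of a grasp. Related estimators appear in [14, 15]. The idea of locating contacts from admissible joint motions is taken from that literature. What is needed here is an error bound in closed loop, while the contacts roll over an unknown surface and disturbances act. No matching upper and lower bounds on the resulting pose error appear to be known.

This paper provides such bounds for rigid three-joint fingers with spherical tips and exact encoders. Let $\mathcal E(v,U)$ be the infimum of the worst-case error in the true displacement over slip-free controllers. The worst case is taken over bounded disturbances and firmly held convex objects for which the reference path is feasible through regular grasps. For small $v$ and large $U$:

- $\mathcal E(v,U)\le Cv^2/U$ for any number $n\ge3$ of fingers (Theorem 1).
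- $\mathcal E(v,U)\ge cv^2/U$ for $n=3,4,5$, under a genericity condition (Theorem 2).
- The optimal error is zero for $n\ge6$, on objects that satisfy a rank condition along the path (Theorem 3).

For set-point tasks, a feasible path of bounded length must exist but need not be supplied (Corollary 1). The controller keeps the structure of [1], including a sinusoidal dither, which serves there against static friction and here as a probing signal. The lower bound uses the standard device of two indistinguishable plants. Its main step is the construction of the second convex object.

### Notation

A twist $V=(V_0,\omega)\in\mathbb R^6$ has velocity field $V(p)=V_0+\omega\times p$ and $4\times4$ matrix form $[V]$. Poses $g\in SE(3)$ are $4\times4$ matrices with rotation block $R$. Norms are Euclidean, $\dagger$ is the Moore–Penrose inverse, and $\sigma_j$ is the $j$th largest singular value. Finger indices are taken modulo $n$.

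The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the hand, the reference path, and the data $\mu,\kappa,\mathcal G,\Delta$ below. They never depend on $v$ or $U$. Relations involving derivatives hold almost everywhere.

## 2. System Model

### 2.1. Hand-Object System

**Assumption 1.** The hand has $n\ge3$ fully actuated fingers. Each has three joints and ends in a ball of radius $r>0$. The object is a rigid compact convex set $K$, touched only by these balls, with Coulomb friction coefficient at least $\mu>0$.

**Remark 1.** Three joints per finger is the nonredundant case of [1]. The object may have flat faces, edges and corners.

Finger $i$ has joint angles $q_i\in\mathbb R^3$, tip center $c_i(q_i)$ and tip twist $\xi_i=S_i(q_i)\dot q_i$. These kinematics are smooth and known. The object occupies $g(t)K$, where $g(0)$ is the identity, and has twist $V$. The contact point $p_i$ is the point of $gK$ nearest to $c_i$, and $N_i=(p_i-c_i)/r$ is the inward normal. Write $x=(q,g)$, and call $z=(q,p)$ the *grasp*.

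Define the grasp map $G=[G_1,\dots,G_n]$ by $G_i^TV=V(p_i)$, and the hand Jacobian by $J=\operatorname{diag}(J_i)$ with $J_i=G_i^TS_i$. Rolling without slip is described by
$$
J\dot q=G^TV,\qquad \dot g=[V]g. \tag{1}
$$
These equations preserve the distances $|p_i-c_i|=r$. They state that each relative twist $\zeta_i=\xi_i-V$ vanishes at $p_i$. Thus $\zeta_i=(p_i\times\Omega_i,\Omega_i)$, where $\Omega_i$ is the relative angular velocity.

Contact forces $f\in\mathbb R^{3n}$ lie strictly inside the friction cones when the margin
$$
m(f)=\min_i\big(\mu f_i\cdot N_i-|f_i\times N_i|\big) \tag{2}
$$
is positive. A grasp is *regular* if:

1. every $J_i$ and every $6\times6$ matrix $[S_i,-S_{i+1}]$ is invertible;
2. no triple $p_{i-1},p_i,p_{i+1}$ is collinear;
3. some $\phi\in\operatorname{Ker}G$ has $m(\phi)>0$.

The first condition excludes singularities of a finger and of the six-joint chain between neighboring tips. The third is force closure. Regular grasps form an open set. Fix a compact set $\mathcal G$ of them, which may also encode joint and fingertip limits. Let $\mathcal G_\Delta$ be its closed $\Delta$-neighborhood, with $\Delta$ so small that $\mathcal G_{2\Delta}$ is regular.

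The dynamics are [4]
$$
M_h(q)\ddot q+C_h(q,\dot q)\dot q=u+\tau_e-J^Tf, \tag{3}
$$
$$
\tfrac{d}{dt}\big(M_o(g)V\big)=Gf+w_e. \tag{4}
$$
Here $M_h$ is the positive definite hand inertia, $C_h$ is its Coriolis matrix, and $M_o(g)=\mathrm{Ad}_g^{-T}M_o^0\mathrm{Ad}_g^{-1}$ is the object inertia. As usual, absence of slip is established by showing that the forces enforcing (1) satisfy $m(f)>0$.

**Assumption 2.** The disturbances are measurable, and $|M_o^0|,|\tau_e|,|w_e|\le\kappa$.

**Assumption 3.** At $t=0$ the system is at rest and the hand applies a known torque $u_0$ with $|u_0|\le U/2$. For some $\phi_0\in\operatorname{Ker}G$,
$$
|u_0-J^T\phi_0|\le\kappa,\qquad m(\phi_0)\ge F_0 .
$$

**Remark 2.** The disturbances include gravity and bounded joint friction. Assumption 3 says that the object is initially held firmly, and the constant $F_0$ is fixed in Theorem 1. The controller is given neither $\phi_0$ nor the initial contact points.

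Let $B=J^{-1}G^T$, so that $\dot q=BV$, and let $H=M_o+B^TM_hB$. The next two lemmas hold uniformly over all convex objects.

**Lemma 1.** *While $z\in\mathcal G_\Delta$ and $g$ lies in a fixed bounded set, $p$ is a $C$-Lipschitz function of $x$, $cI\le H\le CI$, and $|\dot z|+|\dot B|+|\dot H|\le C|V|$. Moreover,*
$$
H\dot V=B^Tu+O(1+|V|^2), \tag{5}
$$
*and for every $\phi\in\operatorname{Ker}G$,*
$$
|\dot V|+|\ddot q|+|f-\phi|\le C\big(1+|V|^2+|u-J^T\phi|\big). \tag{6}
$$

*Proof.* Let $\Pi_K$ be the nearest-point projection onto $K$. Then
$$
c_i-p_i=R\,(\mathrm{id}-\Pi_K)(g^{-1}c_i),
$$
and $\mathrm{id}-\Pi_K$ is 1-Lipschitz for every convex $K$. This gives the Lipschitz and derivative bounds. The bounds on $H$ follow from compactness and the injectivity of $B$.

Multiplying (3) by $B^T$ and adding (4) eliminates $f$ and gives (5). Since $B^TJ^T\phi=G\phi=0$, equation (5) bounds $\dot V$ and $\ddot q=B\dot V+\dot BV$ as claimed. Equation (3) then bounds $f-\phi$. ∎

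**Lemma 2.** *Let $x$ and $x_d$ solve (1) for the same object and initial state, with twists $V$ and $V_d$ and grasps in $\mathcal G_\Delta$. If $\int(|V|+|V_d|)\le L$, then*
$$
\sup\big(|x-x_d|+|z-z_d|\big)\le C_L\sup|\Theta|,\qquad \Theta(t)=\int_0^t(V-V_d). \tag{7}
$$

*Proof.* Write (1) as $\dot x=\Phi(x)V$. By Lemma 1, $\Phi$ is bounded and Lipschitz on the states concerned. Integration by parts gives
$$
x-x_d=\int_0^t\big(\Phi(x)-\Phi(x_d)\big)V_d+\Phi(x)\Theta-\int_0^t\tfrac{d}{dt}\big(\Phi(x)\big)\Theta .
$$
The last two terms are at most $C_L\sup|\Theta|$, and Gronwall's inequality applies. ∎

### 2.2. Problem Formulation

The reference is a path $\gamma:[0,1]\to SE(3)$ from the identity with $\gamma'=[\Gamma]\gamma$, where $\Gamma$ is Lipschitz and $\Gamma(0)=0$. It is traversed at speed $v$, so the desired twist is $V_d(t)=v\Gamma(vt)$. The *ideal motion* $x_d,z_d$ is the solution of (1) with $V=V_d$. It depends on the object and is unknown to the controller.

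**Assumption 4.** The ideal motion exists along the whole path, and its grasps lie in $\mathcal G$.

A *plant* consists of an object, an initial condition and disturbances that satisfy Assumptions 1–4. A *controller* is any causal rule that selects $u(t)$ from $u_0$ and the history of $q$, including its derivatives. A *run* is a closed-loop solution of (1), (3) and (4) with Lipschitz velocities on an initial time interval.

A controller has *accuracy* $\rho$ if, for every plant, a run exists on $[0,1/v]$ and every run within this interval satisfies
$$
|u|\le U,\qquad z\in\mathcal G_\Delta,\qquad m(f)>0,\qquad |g(t)-\gamma(vt)|\le\rho .
$$

**Problem 1.** Determine the infimum $\mathcal E(v,U)$ of the accuracies of all controllers.

## 3. Proposed Solution

### 3.1. Proposed Controller

Let $A_1,\Lambda\ge1$ be design constants, let $U\ge\Lambda^2A_1$, and set
$$
F=U/\Lambda,\qquad A=U/\Lambda^2,\qquad \eta=v^2/A,\qquad 0<\varepsilon\le\sqrt\eta . \tag{8}
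$$
Let $A_k=A$ for $k\ge2$. Time is divided into windows $I_k=[t_{k-1},t_k)$ of length $2\pi\varepsilon/A_k$, with $t_0=0$. On $I_k$, joint $j$ receives the dither
$$
d_j(t)=A_k\cos\big(jA_k(t-t_{k-1})/\varepsilon\big),\qquad j=1,\dots,3n. \tag{9}
$$
Thus $\int_{I_k}dd^T=\pi\varepsilon A_kI$, and $D(t)=\int_0^td$ is $O(\varepsilon)$. At time $t_k$ the controller forms
$$
Y_k=\frac1{\pi\varepsilon A_k}\int_{I_k}\ddot q\,d^T\,dt, \tag{10}
$$
which requires only $\dot q$ after integration by parts.

Define $T_i(q)$ by $T_i\dot q=\xi_i-\xi_{i+1}$. Let $\hat\ell_i=(\hat b_i,\hat m_i)\in\mathbb R^3\times\mathbb R^3$ be a unit left singular vector of $T_i(q(t_k))Y_k$ for its smallest singular value. It estimates the Plücker coordinates of the line through $p_i$ and $p_{i+1}$. Let $\hat p_i$ be the least-squares solution of
$$
p\times\hat b_{i-1}=\hat m_{i-1},\qquad p\times\hat b_i=\hat m_i,
$$
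projected radially onto fingertip $i$. Set $\hat z_k=(q(t_k),\hat p)$.

On $I_{k+1}$, the matrices $\hat J,\hat G$ are evaluated at $\hat z=\hat z_k$. Let $\hat\phi$ be the shortest vector of $\operatorname{Ker}\hat G$ with margin at least 1 at $\hat z$. By compactness, $|\hat\phi|\le C$ for $\hat z\in\mathcal G_{2\Delta}$. Define
$$
\hat V=(\hat G^T)^\dagger\hat J\dot q,\qquad e(t)=\int_{t_1}^t(\hat V-V_d),\qquad u_m=-\frac{e}{\varepsilon^2}-\frac{\dot e}{\varepsilon}. \tag{11}
$$
The proposed control is $u=u_0+d$ on $I_1$, and afterwards
$$
u=\hat J^T\big(\hat G^\dagger u_m+F\hat\phi\big)+d. \tag{12}
$$

### 3.2. Stability Analysis

Tracking and contact estimation depend on each other. Both are first analyzed on an initial interval where the following working bounds hold:
$$
|x-x_d|+|z-z_d|\le v,\qquad |V-V_d|\le\varepsilon/\sqrt v,\qquad |\hat z-z|\le v/U\quad(t\ge t_1). \tag{13}
$$
For small $v$ they imply $z\in\mathcal G_\Delta$, $\hat z\in\mathcal G_{2\Delta}$ and $|V|\le1$. The estimate in (11) then satisfies
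$$
|\hat V-V|\le C|\hat z-z||V|. \tag{14}
$$
In Lemmas 3 and 4 the constants do not depend on $A_1$, $\Lambda$, $F_0$ or $\varepsilon$, provided $v$ is small in terms of $\Lambda$.

**Lemma 3.** *Suppose (13) holds and $\hat V-V=O(\varepsilon)$. Then $e=O(\varepsilon^2)$, $V-V_d=O(\varepsilon)$, and*
$$
u=J^T\phi+d+O(1),\qquad \phi(t)\in\operatorname{Ker}G. \tag{15}
$$
*On $I_1$, $V=O(\varepsilon)$ and $m(\phi)\ge F_0-C$. Afterwards, $m(\phi)\ge F-C$ and $|\phi|\le CF$.*

*Proof.* On $I_1$, $V_d=O(\varepsilon)$, so (13) gives $|z-z(0)|\le C\varepsilon^2/\sqrt v\le v/U$. Let $\phi$ be the orthogonal projection onto $\operatorname{Ker}G$ of $\phi_0$ on $I_1$, and of $F\hat\phi$ afterwards. Each of these vectors has size $O(U)$ and is an internal force at a grasp within $v/U$ of $z$. Passing to $\phi$ at the grasp $z$ therefore changes its margin and its joint torque by $O(1)$. This proves the claims on $\phi$, and (15) on $I_1$. By (6), $|V|\le CA_1|I_1|=O(\varepsilon)$ there.

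For $t\ge t_1$, define
$$
e_1=e/\varepsilon^2,\qquad e_2=\big(V-V_d-H^{-1}B^TD\big)/\varepsilon .
$$
Both are $O(1)$ at $t_1$, and $u_m=-e_1-e_2+O(1)$. The term containing $D$ cancels the dither in (5). Since $B^T\hat J^T\hat G^\dagger=I+O(v)$,
$$
\varepsilon\dot e_1=e_2+O(1),\qquad \varepsilon H\dot e_2=-\big(I+O(v)\big)(e_1+e_2)+O(1).
$$
For a small fixed $\lambda>0$, the function
$$
\mathcal L=\tfrac12|e_1|^2+\tfrac12e_2^THe_2+\lambda e_1^THe_2
$$
is comparable to $|e_1|^2+|e_2|^2$. Using $\varepsilon\dot H=O(v)$,
$$
\varepsilon\dot{\mathcal L}\le-\lambda|e_1|^2-|e_2|^2-\lambda e_1^Te_2+\lambda e_2^THe_2+Cv\mathcal L+C\sqrt{\mathcal L}\le-c\mathcal L+C .
$$
Hence $e_1$, $e_2$ and $u_m$ are $O(1)$, which gives the remaining claims. ∎

**Lemma 4.** *Under the hypotheses of Lemma 3, if $A_1$ is sufficiently large, then $|\hat z_k-z(t)|\le C\eta$ on $I_{k+1}$.*

*Proof.* Let $\bar v_k=\sup_{I_k}|V|$. Lemma 3 gives $\bar v_1\le C\varepsilon$ and $\bar v_k\le Cv$. By (5) and (15), $\ddot q=Wd+O(1)$, where $W=BH^{-1}B^T$. Therefore
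$$
Y_k=W(t_k)+O(1/A_k).
$$
By regularity, $T_iBV=0$ exactly when $V(p_i)=V(p_{i+1})=0$. Such twists form a one-dimensional space, so $T_iB$ has rank five. Since $H^{-1}B^T$ is onto, compactness gives $\sigma_5(T_iW)\ge c$. Thus $\sigma_5(T_iY_k)\ge c/2$ when $A_1$ is large.

The remaining singular direction is estimated without using the dynamics. Let $\ell_i$ be the normalization of $(p_{i+1}-p_i,\ p_i\times p_{i+1})$. This wrench annihilates both $\zeta_i$ and $\zeta_{i+1}$, so the row vector $\chi=\ell_i^TT_i$ satisfies $\chi\dot q\equiv0$. On $I_k$, $|\dot\chi|\le C\bar v_k$ and $|\ddot q|\le CA_k$. Hence
$$
\chi(t_k)\ddot q=\big(\chi(t_k)-\chi\big)\ddot q-\dot\chi\dot q=O(\bar v_k\varepsilon+\bar v_k^2).
$$
Substitution in (10) gives, for $k=1$ as well as $k\ge2$,
$$
|\ell_i(t_k)^TT_iY_k|\le C(\bar v_k\varepsilon+\bar v_k^2)/A_k\le C\eta .
$$
With the bound on $\sigma_5$, this shows $\hat\ell_i=\pm\ell_i(t_k)+O(\eta)$.

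The lines $\ell_{i-1}$ and $\ell_i$ meet at $p_i$ and are uniformly nonparallel. The least-squares problem is therefore uniformly well conditioned, and $\hat p_i=p_i(t_k)+O(\eta)$. During $I_{k+1}$ the grasp moves by at most $Cv\varepsilon/A\le C\eta$. ∎

**Theorem 1.** *Under Assumptions 1–4 there are constants $A_1,\Lambda,F_0,U_0,v_0,C$ such that, for all $U\ge U_0$ and $v\le v_0$, the control (8)–(12) with $\varepsilon=\sqrt\eta$ has accuracy $Cv^2/U$.*

*Proof.* While (13) holds, (14) gives $|\hat V-V|\le Cv/U\le C\varepsilon$, so Lemma 3 applies. Fix $A_1$ as in Lemma 4. Since $|V|\le Cv$ and $t\le1/v$, Lemma 2 gives
$$
|x-x_d|+|z-z_d|\le C\varepsilon^2+C\int_{t_1}^t|\hat V-V|, \tag{16}
$$
where the integral is omitted on $I_1$. By Lemma 4 and (14), the integrand is at most $C\eta v$.

The three quantities in (13) are thus bounded by $C\eta$, $C\varepsilon$ and $C\eta$. Since $\eta=\Lambda^2v^2/U$, these bounds are strictly better than (13) for small $v$. By continuity within each window, and Lemma 4 at each update, (13) holds throughout every run. The pose error is at most $C\eta$.

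By (6) and (15),
$$
\begin{aligned}
m(f)&\ge F_0-CA_1, & |u|&\le U/2+CA_1 &&\text{on } I_1,\\
m(f)&\ge(\Lambda-C)A, & |u|&\le CU/\Lambda &&\text{afterwards.}
\end{aligned}
$$
Choose $\Lambda$ and $F_0$ large, then $U_0$ large, and finally $v_0$ small. Then $m(f)\ge1$ and $|u|\le U$.

It remains to show that a run exists, since $K$ may be nonsmooth. On each window the closed loop is a differential equation in $(q,g,V,e)$, except that $\dot V$ depends on $\dot p$. This dependence is affine, with continuous coefficients. Replace $\dot p$ by a backward difference quotient with step $h$, and keep (1) exact. By Carathéodory's existence theorem and Lemma 1, there are uniformly Lipschitz solutions on an interval independent of $h$. As $h\to0$, a subsequence converges uniformly and its difference quotients converge weak-* to $\dot p$. The limit is a local run, and the bounds above extend it to $[0,1/v]$. ∎

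### 3.3. Gain Tuning

Once $A_1$ and $\Lambda$ are fixed, (8) with $\varepsilon=\sqrt\eta$ determines all gains from $v$ and $U$. The feedback gains grow as $v$ decreases, but the feedback torque stays bounded. The price of accuracy is bandwidth, since the lowest dither frequency after the first window is $A^{3/2}/v$.

**Remark 3.** The bounds of Theorem 1 tolerate errors $O(\eta)$ in $q$, $c_i$ and $S_i$, and errors $O(\eta^{3/2})$ in $\dot q$. These change $T_iY_k$ by $O(\eta)$ and $\hat V$ by $O(\eta v)$, which are the sizes already allowed in the proof.

### 3.4. Extension to Set-Point Manipulation

Which paths are feasible depends on the unknown object. For a set-point task, the hand can find one itself.

**Corollary 1.** *Fix a target $g_*$ and $L>0$. Replace Assumption 4 by the existence of some path to $g_*$, with Lipschitz twist $|\Gamma|\le L$, whose ideal grasps lie in $\mathcal G$. This path may depend on the object and is not disclosed. For $U\ge U_0$ and $v\le v_0$, one controller ensures $|u|\le U$ and $m(f)>0$ for all time, and*
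$$
|g(t)-g_*|\le Cv^2/U\qquad\text{for all } t\ge C/v .
$$
*The constants, including $F_0$, now depend on $L$.*

*Proof.* The primitives $\int_0^s\Gamma$ of all paths to $g_*$ with $|\Gamma|\le L$ form a totally bounded set in the uniform norm. By Lemma 2 and continuity, there is a finite list of such paths that contains, for each plant, one whose ideal grasps lie in $\mathcal G_{\Delta/4}$.

Divide each listed path into pieces along which any ideal grasp in $\mathcal G_\Delta$ changes by at most $\Delta/4$. Traverse the pieces from rest to rest. After each piece, continue if $\hat z\in\mathcal G_{\Delta/2}$. Otherwise retrace the path, which restores the initial ideal state, and try the next one.

The resulting reference has uniformly Lipschitz twist in the variable $vt$, and duration $O(1/v)$. The proof of Theorem 1 is causal and applies to it, because the test keeps the ideal grasp within $3\Delta/4+C\eta$ of $\mathcal G$. A path in $\mathcal G_{\Delta/4}$ is never rejected. Hence some path is completed, at a time $t_*\le C/v$.

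For $t\ge t_*$, freeze $\hat z$ and apply
$$
u=F\hat J^T\hat\phi-k(t)\dot q,\qquad k(t)=\varepsilon^{-1}\exp\big(\lambda(t-t_*)/\varepsilon\big).
$$
While $|\hat z-z|\le v/U$ and $|V|\le1$, the variable $\beta=kV$ satisfies
$$
H\dot\beta=k\big(-B^TB\beta+O(1)\big)+(\lambda/\varepsilon)H\beta .
$$
For small fixed $\lambda$ this gives $\frac{d}{dt}(\beta^TH\beta)\le k(-c|\beta|^2+C|\beta|)$. Since $\beta(t_*)=O(1)$, $\beta$ remains bounded, and the remaining travel is $\int|V|=O(\varepsilon^2)$. The two provisional bounds therefore persist, and (6) gives the force margin. ∎

## 4. Optimality Results

The role of the number of fingers can be seen from the Klein form $Q(V)=\omega\cdot V_0$. Each relative twist is a pure rotation, so the object twist satisfies
$$
Q(\xi_i-V)=0,\qquad i=1,\dots,n. \tag{17}
$$
These are $n$ equations in six unknowns, and they do not involve the contact points. For $n\le5$ they leave an ambiguity at each instant. The question is how much of that ambiguity a single rigid convex object can realize over a whole motion.

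### 4.1. Five or Fewer Fingers

**Assumption 5.** There is a *nominal plant* whose object has a $C^2$ boundary of positive curvature, whose wrench satisfies $|w_e|\le\kappa/2$, and whose ideal grasps lie in the interior of $\mathcal G$. At some path parameter $s_*\in(0,1]$, its ideal motion satisfies:

- **(a)** $\zeta_1,\dots,\zeta_n$ are linearly independent;
- **(b)** no $\Omega_i$ is parallel or perpendicular to $N_i$;
- **(c)** the $n$ points of $K$ being touched are distinct, and none was touched earlier.

Remark 6 gives generic examples. In this subsection, constants may depend on the nominal plant, and $U\ge1$ is large enough for that plant to satisfy Assumption 3. Time is rescaled to $s=vt$, primes denote $d/ds$, and $X=V/v$. The twists $\xi_i$ and $\zeta_i$ are rescaled likewise.

**Lemma 5.** *Let $n\le5$. Near $(z,X,\alpha)=(z_d(s_*),\Gamma(s_*),0)$ there is a smooth map $\Psi=(\Psi_p,\Psi_X)$, with $\Psi_X\ne0$, such that*
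$$
(\tilde p,\tilde X)=(p,X)+\alpha\Psi(z,X,\alpha) \tag{18}
$$
*has each $\tilde p_i$ on fingertip $i$ and satisfies $B(q,\tilde p)\tilde X=B(q,p)X$.*

*Proof.* With $\xi_i$ determined by $(z,X)$, the required equations are $(\xi_i-\tilde X)(\tilde p_i)=0$. Their linearization at $(p,X)$ is
$$
(\delta p,\delta X)\mapsto\big(\Omega_i\times\delta p_i-\delta X(p_i)\big)_{i},\qquad \delta p_i\perp N_i .
$$
Suppose $(b_1,\dots,b_n)$ annihilates its range. Then $b_i\times\Omega_i$ is parallel to $N_i$. Since $\Omega_i\cdot N_i\ne0$, it vanishes, so $b_i=\lambda_i\Omega_i$. Varying $\delta X$ gives $\sum\lambda_i\zeta_i=0$, and (a) forces $b=0$.

The linearization is thus onto, and its kernel has dimension $2n+6-3n\ge1$. A nonzero kernel vector has $\delta X\ne0$, again because $\Omega_i\cdot N_i\ne0$. In local coordinates, add $\alpha$ times this vector to $(p,X)$, and solve for a correction in a fixed complement of the kernel by the implicit function theorem. The correction vanishes at $\alpha=0$, and its $\alpha$-derivative vanishes at the base point. This gives (18). ∎

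**Theorem 2.** *Let $n\in\{3,4,5\}$ and let Assumptions 1–5 hold. There is $c>0$ such that, for all sufficiently small $v$, every controller with accuracy $\rho$ satisfies*
$$
\rho\ge c\,v^2/U .
$$
*More precisely, if $|\dot V|\le a$ along a complete run of the nominal plant, then*
$$
\rho\ge c\min\Big\{\frac1U,\ \frac{v^2}{a+v^2}\Big\}. \tag{19}
$$

*Proof.* Let $\bar a=1+a/v^2$, so that $|X'|\le\bar a$ along the nominal run. Suppose that the controller has accuracy
$$
\rho=\theta\min\{1/U,\ 1/\bar a\}.
$$
A contradiction is derived for a sufficiently small constant $\theta$. This proves (19).

*Step 1: the run is close to the ideal motion.* Let $h=\sqrt{\rho/\bar a}\le\sqrt\theta$. Over an interval of length $h$ containing a given $s$,
$$
\int[X-\Gamma]g=\int(g-\gamma)'-\int[\Gamma](g-\gamma)=O(\rho).
$$
On this interval $X-\Gamma$ varies by $O(\bar ah)$, and $g=\gamma(s)+O(\sqrt\theta)$. Hence
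$$
|X(s)-\Gamma(s)|\le C(\rho/h+\bar ah)\le C\sqrt\theta .
$$
Lemma 2 then gives $|z-z_d|\le C\sqrt\theta$.

*Step 2: choice of an arc.* In the object frame, the contact points and outward normals are $y_i=g^{-1}p_i$ and $\nu_i=-R^TN_i$. Both are $C$-Lipschitz in $s$. By (1),
$$
(y_i+r\nu_i)'=(g^{-1}c_i)'=-rR^T(\Omega_i\times N_i). \tag{20}
$$
In particular, $\nu_i\cdot y_i'=0$.

Let $I=[s_*-\lambda,s_*]$ and $I_+=[s_*-\lambda/2,s_*]$. Along the ideal motion, the right side of (20) and the matrix $\gamma^{-1}[\Psi_X(z_d,\Gamma,0)]\gamma$ are nonzero at $s_*$. Fix $\lambda<s_*$ so small that on $I$ each differs from its value at $s_*$ by at most a quarter of its norm.

The ideal trace of each finger is injective near $s_*$. By (c), $\lambda$ can therefore also be chosen so that each ideal arc $y_i(I_+)$ is disjoint from $y_i([0,s_*-\lambda])$ and from all $y_j([0,s_*])$ with $j\ne i$.

By Step 1, for small $\theta$ these sets are separated by a fixed positive distance in the actual run. The normal of $K$ is a Lipschitz function of position, so (20) also gives
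$$
|y_i(s)-y_i(\bar s)|\ge c|s-\bar s|,\qquad s,\bar s\in I. \tag{21}
$$

*Step 3: a second motion with the same joint angles.* On $I_+$, insert
$$
\alpha(s)=P\rho\,(s-s_*+\lambda/2)
$$
in (18). Before $I_+$, set $(\tilde p,\tilde X)=(p,X)$. Let $\tilde g'=[\tilde X]\tilde g$, starting at the identity. Then, on $I_+$,
$$
(g^{-1}\tilde g)'=\alpha\,g^{-1}[\Psi_X]\tilde g .
$$
By the choice of $\lambda$, $|\tilde g(s_*)-g(s_*)|\ge cP\lambda^2\rho$ once $\theta$ is small in terms of $P$. Here $c$ does not depend on $P$. Fix $P$ so that
$$
|\tilde g(s_*)-g(s_*)|\ge3\rho . \tag{22}
$$

Define $\tilde y_i,\tilde\nu_i$ from $q,\tilde p,\tilde g$ as in Step 2. They satisfy the counterpart of (20), so $\tilde\nu_i\cdot\tilde y_i'=0$. By (18), the differences
$$
\tilde p-p,\quad \tilde X-X,\quad \tilde g-g,\quad \tilde y-y,\quad \tilde\nu-\nu
$$
are $O(\rho)$, and their derivatives are $O(\rho\bar a)=O(\theta)$.

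*Step 4: a convex object that realizes this motion.* Positive curvature and compactness give
$$
\nu_i(s)\cdot\big(y-y_i(s)\big)\le-c|y-y_i(s)|^2,\qquad y\in K. \tag{23}
$$
Let $\mathcal T$ be the set of all $\tilde y_i(s)$ with $s\le s_*$. Let $K_0$ consist of the points of $K$ at distance at least $\theta^{1/4}$ from all arcs $y_i(I_+)$. Define
$$
\tilde K=\operatorname{conv}(\mathcal T\cup K_0).
$$
It is claimed that
$$
\tilde\nu_i(s)\cdot\big(y-\tilde y_i(s)\big)\le0,\qquad s\le s_*,\quad y\in\mathcal T\cup K_0. \tag{24}
$$

First let $y=\tilde y_i(\bar s)$, with $s,\bar s\in I$. By tangency and the derivative bounds of Step 3,
$$
\begin{aligned}
\tilde\nu_i(s)\cdot\big(\tilde y_i(\bar s)-\tilde y_i(s)\big)
&=\int_s^{\bar s}\big(\tilde\nu_i(s)-\tilde\nu_i(\tau)\big)\cdot\tilde y_i'(\tau)\,d\tau\\
&\le\nu_i(s)\cdot\big(y_i(\bar s)-y_i(s)\big)+C\theta|s-\bar s|^2 .
\end{aligned}
$$
This is nonpositive by (21) and (23).

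Next, if neither point comes from a parameter in $I_+$, nothing has been perturbed and (23) applies.

In every remaining case, the two unperturbed points are at least $\theta^{1/4}$ apart, by Step 2 or by the definition of $K_0$. The left side of (24) is then at most $-c\sqrt\theta+C\rho$, which is negative since $\rho\le\theta$. This proves (24).

By (24), $\tilde y_i$ is the point of $\tilde K$ nearest to $\tilde y_i+r\tilde\nu_i=\tilde g^{-1}c_i$. Thus the fingertips touch $\tilde g\tilde K$ exactly at $\tilde p_i$, and they roll without slip by Lemma 5.

*Step 5: the second object defines a plant.* The set $K_0$ contains all points of $K$ at depth at least $\theta^{1/4}$, and $\mathcal T$ lies within $C\theta$ of $K$. Hence $\tilde K\to K$ in Hausdorff distance as $\theta\to0$, uniformly in $v$, $U$ and the controller. The nearest-point projections then converge uniformly on bounded sets. By Gronwall's inequality, the ideal grasps of $\tilde K$ converge to those of $K$, so Assumption 4 holds. The initial grasp is unchanged, so Assumption 3 holds with the same $u_0$.

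Keep $M_o^0$ and $\tau_e$. Up to time $s_*/v$, define
$$
\tilde f=\tilde J^{-T}J^Tf,\qquad \tilde w_e=\tfrac{d}{dt}\big(M_o(\tilde g)\,v\tilde X\big)-\tilde G\tilde f,
$$
and set $\tilde w_e=0$ afterwards. Then (3) and (4) hold up to that time with the same $q$ and $u$. Since $|f|\le CU$ by (6), Step 3 gives
$$
|\tilde w_e-w_e|\le C(\rho U+\rho a+v^2\theta)\le C\theta\le\kappa/2
$$
there. Assumption 2 therefore holds as well.

The second motion is thus a run of the same controller on another plant. Both $g(s_*)$ and $\tilde g(s_*)$ must lie within $\rho$ of $\gamma(s_*)$, which contradicts (22).

*Step 6: the torque limit.* Let a controller have accuracy $\rho\le1$. By (6), $|\dot V|\le CU$ while $|V|\le\sqrt U$. If this holds throughout the nominal run, (19) gives $\rho\ge cv^2/U$.

Otherwise, consider the interval of length $\delta/\sqrt U$ before $|V|$ first reaches $\sqrt U$. For small fixed $\delta$, the twist changes there by at most $C\delta\sqrt U$, so the pose changes by at least $c\delta$. The reference changes by at most $C\delta v$. For small $v$, $\rho$ is then bounded below by a constant, which is a stronger conclusion. ∎

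**Corollary 2.** *For $n\in\{3,4,5\}$, under Assumptions 1–5, all sufficiently small $v$ and sufficiently large $U$ satisfy*
$$
c\,\frac{v^2}{U}\le\mathcal E(v,U)\le C\,\frac{v^2}{U}.
$$

**Remark 4.** Moving slowly is not sufficient. A smooth path that is merely slowed down has $a=O(v^2)$, and (19) then bounds the worst-case error below by $c/U$ at every small speed. At fixed $U$, an error of order $v^2$ requires accelerations that do not vanish with $v$. Some form of vibration is therefore necessary.

**Remark 5.** The lower bound does not rely on corners. Step 4 can be applied to the inner parallel body of $K$ at a small fixed depth $\varrho$, after which a ball of radius $\varrho$ is added. The second object then has a $C^{1,1}$ boundary. The bound does rely on $w_e$ being an unknown bounded function. If it were known, the torques would carry further information.

### 4.2. Six or More Fingers

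Let $Z(z,V)=[\zeta_1,\dots,\zeta_n]$, computed with $\dot q=B(z)V$. This matrix is smooth in $z$ and linear in $V$.

**Assumption 6.** For a fixed $\sigma>0$, the plants are restricted to those whose ideal motion satisfies $\sigma_6\big(Z(z_d,\Gamma)\big)\ge\sigma|\Gamma|$ along the path.

The controller is modified in one respect. Whenever $|V_d|\ge\varepsilon/v$, the estimate $\hat V$ is replaced by the solution of (17) nearest to it.

**Theorem 3.** *Let $n\ge6$, and let Assumptions 1–4 and 6 hold. For $U\ge U_0$, $v\le v_0(\sigma)$ and every $\varepsilon\in(0,\sqrt\eta\,]$, the modified controller has accuracy $C\varepsilon$. Hence $\mathcal E(v,U)=0$ on this class of plants.*

*Proof.* Suppose (13) holds. If $|V_d|\ge\varepsilon/v$, then $|V-V_d|\le\sqrt v\,|V_d|$, and so
$$
\sigma_6\big(Z(z,V)\big)\ge\sigma|V_d|/2
$$
for small $v$. Let $V+\delta$ be any solution of (17). Writing $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$,
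$$
2Q(\zeta_i,\delta)=Q(\delta),\qquad i=1,\dots,n .
$$
Since $Q$ is nondegenerate, $c\sigma|V_d||\delta|\le|\delta|^2$. Every solution other than $V$ is thus at distance at least $c\sigma|V_d|$ from $V$. By (14), the unmodified estimate is within $Cv|V_d|$ of $V$. For small $v$, the modified estimate therefore equals $V$ exactly.

If $|V_d|<\varepsilon/v$, then $|V|\le2\varepsilon/v$, and (14) gives $\hat V-V=O(\varepsilon)$.

In both cases (14) and the hypotheses of Lemma 3 hold. The proof of Theorem 1 then establishes (13), the force and torque bounds, and existence. By Lemma 4, the integrand in (16) is now at most $C\eta\varepsilon/v$. The pose error is therefore at most $C(\varepsilon^2+\eta\varepsilon/v^2)\le C\varepsilon$. ∎

If the contact points are measured instead, $V$ can be computed exactly for any $n\ge3$, and (16) gives error $C\varepsilon^2$. In this worst-case sense, and under Assumption 6, a sixth finger provides the same accuracy as perfect contact sensing.

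**Remark 6.** Assumptions 5 and 6 are met by generic hands on short motions. Take a ball with $n$ contacts equally spaced on a great circle. Let $\Gamma(s)=sV_*$, where every $V_*(p_i)\ne0$, and regard the $3n$ revolute axes as parameters. At the initial grasp, consider regularity, condition (b), and $\operatorname{rank}Z(z,V_*)=\min(n,6)$. After clearing denominators, each requires the nonvanishing of analytic functions of the axes. None of these functions is identically zero, for the following reasons.

- The six edges of a tetrahedron are independent axes.
- Each $\Omega_i$ can be prescribed with $J_i$ invertible. Choose a basis $b_1,b_2,b_3$ with sum $V_*(p_i)$, and nonzero $\omega_j\perp b_j$ whose sum is the desired angular velocity of the tip. Let joint $j$ be the axis whose rotation $\omega_j$ gives $p_i$ the velocity $b_j$.
- Rotations about one, two, or at least three of the contact points span spaces of dimension 3, 5 and 6. Rado's theorem [16] states that subspaces have independent representatives if every $k$ of them span at least $k$ dimensions. It provides $\min(n,6)$ independent $\zeta_i$.

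All conditions therefore hold for an open dense set of axes. After $V_*$ is scaled down, they persist along the path, and (20) gives (c) with $s_*=1$.

## 5. Conclusion

The accuracy of encoder-only manipulation was determined up to constants for rigid three-joint fingers with spherical tips, regular grasps, convex objects and unknown bounded disturbances. At low speed and with sufficient torque, a dithered controller moves the true object without slip and with error $O(v^2/U)$. Under the stated nondegeneracy conditions, this order is optimal for up to five fingers, and the limit disappears with six. The results are analytical, and the constants have not been evaluated for a particular hand. Redundant fingers, compliant tips and limited actuator bandwidth are not covered.
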